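# Experimental design resolves $p$-hacking over a bounded class of regression adjustments exactly when its convex hull can be learned faster than $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization can resolve $p$-hacking caused by selecting among a fixed number of covariates in linear regression. Analysts can also choose cutpoints, transformations and machine-learning models. We determine how much of this freedom a design can neutralize. Consider two-arm experiments with bounded outcomes and nondegenerate residual variance, and a fixed bounded class of adjustment functions that is closed under shrinkage and sign change. Some design keeps the asymptotic type I error rate of the smallest $p$-value over the class at or below the nominal level, uniformly over covariates and outcomes, if and only if the convex hull of the class can be learned at a worst-case rate faster than $n^{-1/4}$. The design is explicit: it repeatedly fits the hull to pure noise and moves the treatment probabilities along the residuals. Rerandomization with nonvanishing acceptance probability gets arbitrarily close to the nominal level if and only if the hull is uniformly pregaussian, which is strictly stronger. For Lin's regression on a fixed number of dummy variables, a resolving design exists if and only if the family of dummies has finite VC dimension.

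## 1 Introduction

Randomization justifies many analyses of the same experiment. Under regularity conditions, a prespecified regression adjustment gives valid inference for the average treatment effect (ATE) even if its model is wrong (Lin, 2013; Guo and Basse, 2023). This guarantee is lost when the analyst tries several adjustments and reports the most significant one (Simmons et al., 2011). One remedy is to widen all the confidence intervals (Berk et al., 2013), at a cost in power.

Lu and Ding (2025) found a remedy in the design stage. Rerandomization (Morgan and Rubin, 2012) makes differently adjusted estimators agree (Zhao and Ding, 2024). Lu and Ding proved that it therefore resolves $p$-hacking over subsets of a fixed list of covariates as the balance criterion tightens. A transformed covariate is covered only if it is on that list, and they left the choice among nonlinear specifications open. Yet a single continuous covariate already offers infinitely many cutpoints. Which freedoms of the analyst can be made harmless by a design of any kind?

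We answer this question for bounded classes of adjustment functions closed under shrinkage and sign change. We assume bounded outcomes and nondegenerate residual variance, and require asymptotic error control uniformly over finite populations. There are three contributions.

First, for a fixed class, a resolving design exists if and only if the convex hull of the class can be learned faster than $n^{-1/4}$ (Theorem 1). This rate is familiar as a sufficient condition on nuisance estimators in observational studies (Chernozhukov et al., 2018). Here it is the exact boundary of what design can achieve.

Second, we construct the design (Theorem 2). Under it, the uncorrected confidence intervals from all adjustments cover the ATE simultaneously. The asymptotic variance is at most that of the best fixed adjustment under complete randomization. For classes that grow with $n$, our sufficient and necessary conditions agree up to a factor of $\log n$ (Theorems 2 and 3).

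Third, we characterize the fixed classes for which rerandomization suffices (Theorem 4). It does not always suffice, and no prescribed subexponential number of redraws closes the gap (Theorem 5).

Function classes have entered experimental design mainly through efficiency. Kallus (2018) minimized worst-case imbalance over a class. Harshaw et al. (2024) and Chatterjee et al. (2023) analyzed the Gram–Schmidt walk design. Cytrynbaum (2026) obtained minimax rates for the excess variance over smooth outcome models. The variance guarantees in these papers concern an outcome function fixed before randomization. Our analyst chooses a function after seeing the assignment and the outcomes.

The closest mathematical work is in discrepancy theory. Allocations with imbalance $o(\sqrt n)$ exist for VC classes (Matoušek et al., 1993). Mendelson (2011) proved this for subgaussian pregaussian classes and obtained a near converse from shattered cubes, which we also use. Dadush et al. (2018) characterized balancing in general norms by volume, up to a logarithm. These results supply balanced allocations. Inference needs more, namely a random allocation that also has a normal limit and no variance inflation for every unknown outcome vector. Our construction adapts partial coloring (Spencer, 1985; Lovett and Meka, 2015), in particular the Gaussian optimization methods of Rothvoss (2017) and Eldan and Singh (2018). Rounding treatment probabilities by a martingale goes back at least to Deville and Tillé (2004).

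**Notation:** For $y\in\mathbb R^n$, let $|y|$ be the Euclidean norm, $\|y\|_n=n^{-1/2}|y|$, and $\operatorname{var}_n(y)=n^{-1}\sum_i(y_i-\bar y)^2$. We identify a function $f$ with the vector $(f(x_i))_i$. Let $[a]_M=\max\{-M,\min(a,M)\}$, applied entrywise, and let $\circ$ be the entrywise product. The variables $G,G_1,G_2,\ldots$ are independent standard Gaussians with distribution function $\Phi$, and $\zeta=\Phi^{-1}(1-\alpha/2)$. The positive constants $c$ and $C$ may change between lines.

## 2 Design-based framework for hacked $p$-values over a model class

Unit $i=1,\ldots,n$ has covariates $x_i$ in an arbitrary set $\mathcal X$ and potential outcomes $Y_i(1),Y_i(0)$, all fixed. The ATE is $\bar\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. The group sizes $n_1$ and $n_0$ are prescribed, $r_z=n_z/n$, and $r_1\to r\in(0,1)$. The treatment indicator is $Z_i$, and we observe $Y_i=Y_i(Z_i)$.

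A *design* specifies, for each $n$ and each list of covariates, a distribution for $Z$ with $\sum_iZ_i=n_1$. The completely randomized experiment (CRE) uses the uniform distribution.

A *model class* is a nonempty set $\mathcal F$ of functions $\mathcal X\to[-1,1]$ such that $tf\in\mathcal F$ whenever $f\in\mathcal F$ and $|t|\le1$. The bound $1$ only fixes the unit of measurement. Let $\bar{\mathcal F}$ be the convex hull of $\mathcal F$. Given $f_1,f_0\in\mathcal F$, the adjusted estimator and its squared standard error are

$$
\hat\tau(f_1,f_0)=\frac1{n_1}\sum_{Z_i=1}\{Y_i-f_1(x_i)\}-\frac1{n_0}\sum_{Z_i=0}\{Y_i-f_0(x_i)\}+\frac1n\sum_{i}\{f_1(x_i)-f_0(x_i)\},
$$

$$
\widehat{\rm se}^2(f_1,f_0)=\hat v_1(f_1)/n_1+\hat v_0(f_0)/n_0,
$$

where $\hat v_z(f)$ is the variance of $Y_i-f(x_i)$ in group $z$, with divisor $n_z$. The difference in means is $\hat\tau=\hat\tau(0,0)$. Groupwise least squares fits give Lin's estimator.

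The hacked $p$-value for the weak null hypothesis $\bar\tau=0$ is

$$
p^{\rm h}=\inf_{f_1,f_0\in\mathcal F}2\Phi\{-|\hat\tau(f_1,f_0)|/\widehat{\rm se}(f_1,f_0)\},
$$

where a zero standard error gives the $p$-value $0$. The infimum covers every way of fitting, tuning or selecting a model within $\mathcal F$.

**Condition 1.** For constants $b,v>0$, we have $|Y_i(z)|\le b$ for all $i$ and $z$, and

$$
v_n:=\inf_{f_1,f_0\in\mathcal F}\big[r_0\operatorname{var}_n\{Y(1)-f_1\}+r_1\operatorname{var}_n\{Y(0)-f_0\}\big]\ge v .
$$

The second requirement excludes nearly perfect fits. Neither requirement assumes that a model is correct.

Let ${\rm Err}_n(\alpha,b,v)$ be the supremum of $\mathbb P(p^{\rm h}\le\alpha)$ over all covariates and potential outcomes that satisfy Condition 1 and $\bar\tau=0$. A design *resolves $p$-hacking over $\mathcal F$* if

$$
\limsup_{n\to\infty}{\rm Err}_n(\alpha,b,v)\le\alpha\quad\text{for all }\alpha\in(0,1)\text{ and }b,v>0 .
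$$

## 3 When design resolves $p$-hacking

### 3.1 A necessary and sufficient condition

We use three measures of the size of $\bar{\mathcal F}$.

The *shattering scale* $\varepsilon_k$ is the supremum of those $\varepsilon\ge0$ for which some $x_1,\ldots,x_k$ satisfy

$$
[-\varepsilon,\varepsilon]^k\subseteq\{(f(x_1),\ldots,f(x_k)):f\in\bar{\mathcal F}\}.
$$

It is nonincreasing in $k$.

The *uniform entropy* $H(t)$ is the logarithm of the largest size of a $t$-separated subset of $\bar{\mathcal F}$ in $L_2(Q)$, maximized over finitely supported distributions $Q$.

The *learning risk* is

$$
R_n=\sup_{x_1,\ldots,x_n}\ \inf_{\hat f}\ \sup_{f\in\bar{\mathcal F}}\mathbb E\|\hat f-f\|_n^2 ,
$$

where $\hat f$ ranges over estimators based on the observations $f(x_i)+G_i$.

**Theorem 1.** *For a model class $\mathcal F$ that does not depend on $n$, the following are equivalent:*

*(i) some design resolves $p$-hacking over $\mathcal F$;*

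*(ii) $\varepsilon_k=o(k^{-1/2})$ as $k\to\infty$;*

*(iii) $H(t)=o(t^{-2})$ as $t\to0$;*

*(iv) $R_n^{1/2}=o(n^{-1/4})$ as $n\to\infty$.*

The equivalence of (ii)–(iv) follows from Rudelson and Vershynin (2006) and standard minimax arguments. The new content is their equivalence with (i), which the next two subsections establish. In both, $\mathcal X$ and $\mathcal F$ may depend on $n$.

### 3.2 Fitting noise resolves $p$-hacking

The residuals of a regression are nearly orthogonal to the model class. If the response is pure noise and the class cannot overfit it, they are also nearly equal to that noise. Residuals therefore give a direction that is both balanced and close to fully random. The following design uses such directions to round the treatment probabilities.

Fix a nonincreasing sequence $e_k\ge\varepsilon_k+k^{-2}$, a number of blocks $B$, a noise level $\sigma\in(0,1/2]$, and $\delta\in\{1/3,1/4,\ldots\}$. Let $\ell$ be the Huber loss, whose derivative is $[\,\cdot\,]_1$.

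**The noise-fitting design.**

1. Split the units into $B$ blocks whose sizes differ by at most one. Set $\pi_i=r_1$ for all $i$.
2. Independently in each block, repeat the following round until every $\pi_i$ is $0$ or $1$.
   - Let $A$ be the set of units in the block with $0<\pi_i<1$. Set $k=|A|$, $\lambda=\delta/e_{\lceil\delta k\rceil}$ and $d_i=\min(\pi_i,1-\pi_i)$.
   - Draw fresh noise $g_i=[\sigma G_i]_2$ for $i\in A$.
   - Minimize $\sum_{i\in A}\ell(g_i-h_i)$ over $h$ in the closure $\mathcal H$ of $\{(\lambda d_i\{f(x_i)+c\})_{i\in A}:f\in\bar{\mathcal F},\ |c|\le1\}$.
   - With $u=[g-h]_1$, replace $\pi_i$ by $\pi_i+d_iu_i$ for $i\in A$.
3. Call the result $W$. Obtain $Z$ by moving $|\sum_iW_i-n_1|$ randomly chosen units out of the group that is too large.

Let $w=r_0Y(1)+r_1Y(0)$ and $V_n=\inf_{f\in\bar{\mathcal F}}\operatorname{var}_n(w-f)$. Under the CRE, $V_n$ is the smallest asymptotic variance of $(nr_1r_0)^{1/2}\hat\tau(f_1,f_0)$ over fixed $f_1,f_0\in\bar{\mathcal F}$.

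**Theorem 2.** *Suppose $a_n:=n^{-1/2}\sum_{k\le n}e_k\to0$. Take any integers $B_n\to\infty$ with $B_n^2a_n\to0$. There are $\sigma_n$ and $\delta_n$, depending only on $B_n$, such that the noise-fitting design has the following properties along every sequence of populations satisfying Condition 1.*

*(i) $\mathbb E\sup_{f_1,f_0\in\mathcal F}|\hat\tau(f_1,f_0)-\hat\tau|=o(n^{-1/2})$.*

*(ii) $(nr_1r_0)^{1/2}(\hat\tau-\bar\tau)$ has the same weak limits along subsequences as $\mathcal N(0,\nu_n)$, for some $\nu_n\le V_n+o(1)$.*

*(iii) For every $\alpha\in(0,1)$,*

$$
\liminf_{n\to\infty}\mathbb P\big\{|\hat\tau(f_1,f_0)-\bar\tau|<\zeta\,\widehat{\rm se}(f_1,f_0)\text{ for all }f_1,f_0\in\mathcal F\big\}\ge1-\alpha .
$$

*In particular, the design resolves $p$-hacking over $\mathcal F$. Its expected number of Huber regressions is $O(B_n^{3/2}\log n)$.*

Part (i) says that all adjustments give the same estimate to first order. Part (ii) says that this costs no asymptotic precision. Part (iii) says that the usual intervals need no correction for selection. The designer may take $\mathcal X$ to be the set of observed covariate values, so only the complexity of the class on the units in hand matters.

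### 3.3 No design resolves $p$-hacking over a richer class

Define

$$
\kappa(\Delta)=\mathbb P\big\{|G|\ge\zeta-\tfrac12\min(\Delta,\Delta^2/\zeta)\big\}.
$$

This function is continuous, equals $\alpha$ at $0$, exceeds $\alpha$ for $\Delta>0$, and equals $1$ for $\Delta\ge2\zeta$.

**Theorem 3.** *Let $\Delta_n=(r_1r_0/n)^{1/2}\max_{k\le n/2}k\,\varepsilon_{k+1}$. Under every design,*

$$
{\rm Err}_n(\alpha,1,1/4)\ge\kappa(\Delta_n)-o(1).
$$

*The bound holds already for populations with $Y_i(1)=Y_i(0)\in\{-1,1\}$.*

Thus $\max_{k\le n}k\varepsilon_k=o(\sqrt n)$ is necessary, while $\sum_{k\le n}\varepsilon_k=o(\sqrt n)$ is sufficient. The two quantities differ by a factor of at most $1+\log n$. For a fixed class, both conditions reduce to Theorem 1 (ii).

### 3.4 Rerandomization resolves less

A design has *acceptance probability at least $p$* if its probability mass function is at most $1/p$ times that of the CRE. Every scheme that accepts a CRE draw with overall probability $p$ has this property, whatever its balance criterion.

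Lu and Ding (2025) let $n$ grow first and then tighten the threshold. Accordingly, say that *rerandomization resolves $p$-hacking over $\mathcal F$* if the following holds. For all $\alpha,b,v$ and $\gamma>0$, there are $p>0$ and a design with $\limsup_n{\rm Err}_n(\alpha,b,v)\le\alpha+\gamma$ whose acceptance probability is at least $p$ for all large $n$ and all covariates. Define

$$
\omega(\rho)=\sup_{m\ge1}\ \sup_{x_1,\ldots,x_m}\ \mathbb E\sup_{f\in\bar{\mathcal F}:\,\|f\|_m\le\rho}m^{-1/2}\sum_{i=1}^mG_if(x_i).
$$

**Theorem 4.** *For a model class that does not depend on $n$, rerandomization resolves $p$-hacking if and only if $\omega(\rho)\to0$ as $\rho\to0$.*

This condition says that $\bar{\mathcal F}$ is uniformly pregaussian over finitely supported distributions. Subject to measurability, it is equivalent to the uniform Donsker property (Giné and Zinn, 1991). It is strictly stronger than the conditions of Theorem 1, and the gap persists for very small acceptance probabilities.

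**Theorem 5.** *For every nonnegative sequence $L_n=o(n)$, there is a fixed model class with two properties. The noise-fitting design resolves $p$-hacking over it. Every design with acceptance probability at least $e^{-L_n}$ has ${\rm Err}_n(\alpha,1,1/4)\to1$ for all $\alpha\in(0,1)$.*

## 4 Guidance for common model classes

### 4.1 Cutpoints and other dummy variables

Let $\mathcal C$ be a fixed family of subsets of $\mathcal X$, and fix $S\ge1$. The analyst runs Lin's interacted regression on any choice of at most $S$ dummies $I(x_i\in C)$, $C\in\mathcal C$, for which the regressors have full column rank. The analyst uses the Eicker–Huber–White standard error and reports the smallest $p$-value. In Condition 1, let $f_1$ and $f_0$ range over affine functions of at most $S$ such dummies.

**Corollary 1.** *Some design resolves this form of $p$-hacking if and only if $\mathcal C$ has finite VC dimension. If the VC dimension is infinite, the worst-case type I error rate tends to $1$ under every design, with $b=1$ and $v=\min(r,1-r)/4$.*

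With a fixed number of covariates, the positive part covers arbitrary cutpoints, dichotomized linear indices, and trees with a bounded number of leaves.

### 4.2 Smooth models

The unit Hölder ball of smoothness $s$ on $[0,1]^K$, with $K$ fixed, has $H(t)=O(t^{-K/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Disjoint bumps give $\varepsilon_k\ge ck^{-s/K}$. So a resolving design exists if and only if $s>K/2$. Lipschitz adjustments can be neutralized for one covariate but not for two. By contrast, the excess variance of a design can vanish in fixed dimension for every $s>0$ (Cytrynbaum, 2026).

This failure does not require adversarial covariates. For independent uniform covariates, with probability tending to one, a fixed fraction of the units have no neighbor within distance $n^{-1/K}$. Bumps at these units make the imbalance $D^*$ of Section A at least $cn^{1/2-s/K}$ for every assignment. Lemma S.6 then gives inflation when $s\le K/2$. Its assumption on $v_n$ holds because the ball is totally bounded in the supremum norm.

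### 4.3 Many covariates

Let $\mathcal F=\{x\mapsto\beta^\top x:\sum_j|\beta_j|\le1\}$ on $[-1,1]^K$, where $K$ may grow. Then $\varepsilon_k=0$ for $k>K$. For $k\le K$, any $k$ vectors in $[-1,1]^K$ have a signed sum with supremum norm at most $C\{k\log(2K/k)\}^{1/2}$ (Spencer, 1985). This bounds $k\varepsilon_k$, so $\sum_k\varepsilon_k=O(\sqrt K)$. The rows of a Hadamard matrix give $\varepsilon_k\ge k^{-1/2}$ for powers of two $k\le K$. By Theorems 2 and 3, a resolving design for this lasso class exists if and only if $K=o(n)$.

## 5 Discussion

A prespecified model class can replace a prespecified model, provided that the design is built for the class. Theorem 1 says exactly how large a fixed class may be.

The results have several limits. They are asymptotic, and the constants in the design are not optimized. The design is only as tractable as Huber regression over $\bar{\mathcal F}$. We assume bounded outcomes, which Lu and Ding (2025) do not. Necessity refers to the worst covariates, and Theorem 3 lets the analyst report any member of the class, although Corollary 1 needs only least squares fits. A logarithmic gap remains for general growing classes. Finally, we do not treat searches over outcomes, subgroups or trimming rules.

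---

# SUPPLEMENTARY MATERIAL

Section A collects notation and lemmas. Section B proves Theorem 2. Section C proves Theorems 3 and 1 and Corollary 1. Section D proves Theorems 4 and 5.

## A Additional notation and lemmas

For $y\in\mathbb R^n$, let

$$
D(y)=(nr_1r_0)^{-1/2}\sum_i(Z_i-r_1)y_i,\qquad D^*=\sup_{f\in\mathcal F}|D(f)|.
$$

The supremum is unchanged if $\bar{\mathcal F}$ replaces $\mathcal F$. Direct calculation gives

$$
(nr_1r_0)^{1/2}\{\hat\tau(f_1,f_0)-\bar\tau\}=D(w-r_0f_1-r_1f_0).\tag{A.1}
$$

Convexity of the variance gives $V_n\le v_n$. For a vector $u$ indexed by some of the units, define the seminorm

$$
\|u\|_{\mathcal F}=\sup_{f\in\bar{\mathcal F},\,|c|\le1}\sum_iu_i\{f(x_i)+c\}=\sup_{f\in\mathcal F}\Big|\sum_iu_if(x_i)\Big|+\Big|\sum_iu_i\Big| .
$$

A class $\mathcal G$ *$t$-shatters* $x_1,\ldots,x_k$ if there are levels $l_i$ with the following property. For each $s\in\{\pm1\}^k$, some $f_s\in\mathcal G$ has $f_s(x_i)\ge l_i+t$ when $s_i=1$ and $f_s(x_i)\le l_i$ when $s_i=-1$. Let ${\rm fat}(\mathcal G,t)$ be the largest such $k$.

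**Lemma S.1.** *Suppose that for each $s\in\{\pm1\}^k$, some $f_s\in\bar{\mathcal F}$ has $s_if_s(x_i)\ge\varepsilon$ for all $i\le k$. Then $\varepsilon_k\ge\varepsilon$. Consequently, for $\varepsilon>0$,*

$$
\varepsilon_k>\varepsilon\ \Longrightarrow\ {\rm fat}(\bar{\mathcal F},2\varepsilon)\ge k\ \Longrightarrow\ \varepsilon_k\ge\varepsilon .
$$

*Proof.* The convex hull of the vectors $(f_s(x_i))_{i\le k}$ has support function at least $a\mapsto\varepsilon\sum_i|a_i|$, so it contains $[-\varepsilon,\varepsilon]^k$. The first implication is immediate. For the second, apply the first claim to $(f_s-f_{-s})/2\in\bar{\mathcal F}$. ∎

The next lemma states two published entropy bounds.

**Lemma S.2.** *(i) (Mendelson and Vershynin, 2003, Theorem 1.) There is an absolute constant $C$ such that, for $t\in(0,1/2)$ and any distribution $Q$, every class $\mathcal G$ bounded by $1$ has a $Ct$-net in $L_2(Q)$ of log-cardinality at most $C\,{\rm fat}(\mathcal G,t)\log(1/t)$.*

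*(ii) (Rudelson and Vershynin, 2006, Theorem 1.3.) If ${\rm fat}(\mathcal G,4t)\le{\rm fat}(\mathcal G,t)/2$ for all $t>0$, then the uniform entropy of $\mathcal G$ at scale $t$ is at most $C\,{\rm fat}(\mathcal G,ct)$, for absolute constants $c$ and $C$.*

**Lemma S.3.** *Assume Condition 1. Suppose that for each $\rho>0$ there are nonrandom $\rho$-nets $\mathcal T_n\subseteq\bar{\mathcal F}$ in $\|\cdot\|_n$ with*

$$
\max_{f\in\mathcal T_n}\Big|n^{-1}\sum_i(Z_i-r_1)\{Y_i(z)-f(x_i)\}^l\Big|=o_{\mathbb P}(1)\qquad(z=0,1;\ l=1,2).
$$

*Then $nr_1r_0\inf_{f_1,f_0\in\mathcal F}\widehat{\rm se}^2(f_1,f_0)=v_n+o_{\mathbb P}(1)$.*

*Proof.* Each displayed average is $2(b+1)$-Lipschitz in $f$ for $\|\cdot\|_n$. Letting $\rho\to0$ shows that it is $o_{\mathbb P}(1)$ uniformly over $\bar{\mathcal F}$. Up to the factor $\pm1/r_z$, it is the difference between the $l$th moment of $Y(z)-f$ in group $z$ and in the population. So $\hat v_z(f)=\operatorname{var}_n\{Y(z)-f\}+o_{\mathbb P}(1)$ uniformly. Finally, $nr_1r_0\widehat{\rm se}^2=r_0\hat v_1(f_1)+r_1\hat v_0(f_0)$. ∎

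## B Proofs for the noise-fitting design

### B.1 One round

Condition on the past, so that $A$, $k$ and $d$ are fixed. The set $\mathcal H$ is compact, convex and symmetric. Let $h$ be the minimizer of smallest norm, and put $\tilde h=[h]_3$. Because $|g_i|\le2$, we have $u=[g-\tilde h]_1$.

**Lemma S.4.** *(i) The map $g\mapsto u$ is odd and $1$-Lipschitz, and does not depend on the choice of minimizer.*

*(ii) $\|d\circ u\|_{\mathcal F}\le k\,e_{\lceil\delta k\rceil}/\delta$.*

*(iii) $\mathbb E|\tilde h|^2\le\beta k$, where $\beta=C_0\{\delta\log(1/\delta)\}^{1/2}$ and $C_0$ is an absolute constant.*

*Proof.* The first-order condition for the Huber regression is

$$
\langle h,u\rangle=\max_{h'\in\mathcal H}\langle h',u\rangle=\lambda\|d\circ u\|_{\mathcal F}\ge0.\tag{B.1}
$$

(i) Let $(h',u')$ come from another input $g'$. By (B.1), $\langle h-h',u-u'\rangle\ge0$. Clipping is nondecreasing and $1$-Lipschitz, so

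$$
|u-u'|^2\le\langle(g-h)-(g'-h'),u-u'\rangle\le\langle g-g',u-u'\rangle .
$$

This gives the Lipschitz bound and, with $g'=g$, uniqueness. Oddness follows from $\mathcal H=-\mathcal H$.

(ii) Let $\psi(g,a)=a[g-a]_1$ for scalars $|g|\le2$ and $|a|\le3$. Then $-3\le\psi\le1$, and $\psi$ is $4$-Lipschitz in $a$. If $|h_i|\le3$, then $h_iu_i=\psi(g_i,\tilde h_i)$. Otherwise $h_iu_i=-|h_i|<-3=\psi(g_i,\tilde h_i)$. Hence

$$
0\le\lambda\|d\circ u\|_{\mathcal F}\le\sum_{i\in A}\psi(g_i,\tilde h_i)\le k.\tag{B.2}
$$

(iii) The proof has three steps.

**Step 1: a nonzero fit has negative drift.** The function $\mu(a)=\mathbb E[g_i+a]_1$ is odd and nondecreasing. For $|a|\le1/2$, its derivative is at least $\mathbb P(|g_i|<1/2)>2/3$, because $\sigma\le1/2$. So $\mu(a)\ge a/9$ on $[0,3]$. By the symmetry of $g_i$,

$$
\mathbb E\psi(g_i,a)=-a\mu(a)\le-a^2/9\qquad(|a|\le3).
$$

Together with (B.2), this gives

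$$
|\tilde h|^2/9\le\sup_{a\in[\mathcal H]_3}\sum_{i\in A}\{\psi(g_i,a_i)-\mathbb E\psi(g_i,a_i)\}.\tag{B.3}
$$

**Step 2: the clipped class has small entropy.** Let $j=\lceil\delta k\rceil$. For a fixed $c$, view

$$
\mathcal G_c=\{[\lambda d\circ(f+c)]_3/3:f\in\bar{\mathcal F}\}
$$

as a class of functions on $A$. Suppose it $\delta$-shatters $j$ units, through functions $f_s\in\bar{\mathcal F}$. At each of these units, $s_i\lambda d_i\{f_s(x_i)-f_{-s}(x_i)\}\ge3\delta$. Since $d_i\le1/2$, Lemma S.1 gives $\varepsilon_j\ge3\delta/\lambda=3e_j$, which is false. Thus ${\rm fat}(\mathcal G_c,\delta)\le j-1\le\delta k$.

Choose $j^2$ values of $c$ such that every point of $[-1,1]$ is within $j^{-2}$ of one of them. Rounding $c$ to this grid changes each coordinate by at most $\lambda j^{-2}\le\delta$. Also, $\log j^2\le2(j-1)\le2\delta k$. By Lemma S.2 (i), the set $[\mathcal H]_3$ has a $C\delta$-net in $\|\cdot\|_k$ of log-cardinality at most $C\delta k\log(1/\delta)$.

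**Step 3: a maximal inequality.** Passing to this net changes the right side of (B.3) by at most $C\delta k$. Over the net, Hoeffding's maximal inequality bounds its expectation by $C\{k\cdot\delta k\log(1/\delta)\}^{1/2}$. ∎

### B.2 One block

**Lemma S.5.** *For each $\eta\in(0,1)$ there are $\sigma$, $\delta$ and $C_\eta$, depending only on $\eta$, with the following property. On a block of $m$ units, Step 2 of the design ends after at most $C_\eta\log(2m)$ rounds on average, and $\mathbb EW_i=r_1$. Moreover, for $y\in[-1,1]^m$ and finite nonempty $\mathcal T\subseteq[-1,1]^m$,*

*(a) $\mathbb E\|W-r_1\|_{\mathcal F}\le C_\eta\sum_{k\le m}e_k$;*

*(b) $\mathbb E\langle y,W-r_1\rangle^2\le r_1r_0|y|^2+\eta m$;*

*(c) $\mathbb E\langle y,W-r_1\rangle^4\le C_\eta m^2$;*

*(d) $\mathbb E\max_{y\in\mathcal T}|\langle y,W-r_1\rangle|\le C_\eta\{m\log(2|\mathcal T|)\}^{1/2}$.*

*Proof.* Let $\sigma_1^2=\mathbb E\{([\sigma G]_1)^2\}$ and $q=\mathbb P(\sigma G\ge2)$. Choose $\sigma$ so small that $\sigma^2/\sigma_1^2\le1+\eta$. Then choose $\delta$ so small that $\sqrt\beta\le\eta q/4$. In particular, $\beta\le q/2$.

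Index the rounds by $t=0,1,\ldots$, and set $d_{ti}=u_{ti}=\tilde h_{ti}=0$ for units already assigned. By Lemma S.4 (i), $u_t$ has conditional mean zero. So $\pi_t$ is a martingale in $[0,1]^m$.

**Termination.** Let $s_i=\pm1$ point from $\pi_{ti}$ toward a nearest endpoint of $[0,1]$. If $g_i=2s_i$ and $|\tilde h_i|\le1$, then $u_i=s_i$ and unit $i$ reaches that endpoint. At most $|\tilde h|^2$ units have $|\tilde h_i|>1$. Therefore

$$
\mathbb E(k_t-k_{t+1}\mid\text{past})\ge(q-\beta)k_t\ge qk_t/2,\qquad\mathbb Ek_t\le m(1-q/2)^t.\tag{B.4}
$$

The expected number of rounds is at most $\sum_t\min(1,\mathbb Ek_t)\le C_\eta\log(2m)$. Hence $W-r_1=\sum_td_t\circ u_t$, and this vector has mean zero.

**Proof of (a).** Let $\Psi(k)=\sum_{l\le k}e_{\lceil\delta l\rceil}$. Since $e_k$ is nonincreasing,

$$
\Psi(k_t)-\Psi(k_{t+1})\ge(k_t-k_{t+1})\,e_{\lceil\delta k_t\rceil}\qquad\text{when }k_t\ge1.
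$$

Lemma S.4 (ii) and (B.4) now give

$$
\mathbb E\|W-r_1\|_{\mathcal F}\le\frac2{q\delta}\sum_t\mathbb E\{\Psi(k_t)-\Psi(k_{t+1})\}=\frac{2\Psi(m)}{q\delta}\le\frac2{q\delta^2}\sum_{k\le m}e_k .
$$

**Proof of (b).** Given the past, $X_t=\langle d_t\circ y,u_t\rangle$ is a centered $\sigma|d_t\circ y|$-Lipschitz function of a standard Gaussian vector. Orthogonality of martingale increments and the Gaussian Poincaré inequality give

$$
\mathbb E\langle y,W-r_1\rangle^2\le\sigma^2\sum_t\mathbb E|d_t\circ y|^2.\tag{B.5}
$$

For each unit, $\sum_t\mathbb E(d_{ti}^2u_{ti}^2)=\operatorname{var}(W_i)=r_1r_0$. For an unassigned unit, $|u_{ti}-[g_{ti}]_1|\le|\tilde h_{ti}|$, so

$$
\sigma_1^2\le\mathbb E(u_{ti}^2+2|\tilde h_{ti}|\mid\text{past}).
$$

Multiply by $y_i^2d_{ti}^2$, which is at most $1/4$, and sum over $i$ and $t$. By Lemma S.4 (iii), the Cauchy–Schwarz inequality and (B.4),

$$
\sigma_1^2\sum_t\mathbb E|d_t\circ y|^2\le r_1r_0|y|^2+\frac{\sqrt\beta}2\sum_t\mathbb Ek_t\le r_1r_0|y|^2+\frac{\eta m}4 .
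$$

Insert this in (B.5), and use $\sigma^2/\sigma_1^2\le1+\eta$ and $r_1r_0|y|^2\le m/4$.

**Proof of (c) and (d).** The Lipschitz constant of $X_t$ is at most $\sqrt{k_t}$. By Gaussian concentration, $X_t$ is conditionally subgaussian with variance proxy $k_t$. Hence

$$
(\mathbb EX_t^4)^{1/4}\le2(m\,\mathbb Ek_t)^{1/4},\qquad\mathbb E\max_{y\in\mathcal T}|X_t|\le\{2\log(2|\mathcal T|)\,\mathbb Ek_t\}^{1/2}.
$$

Sum over $t$, using Minkowski's inequality and (B.4). ∎

### B.3 Proof of Theorem 2

Let $\eta_n\to0$, as a function of $B_n$, so slowly that $C_{\eta_n}\le B_n^{1/2}$ for large $n$. Use the corresponding $\sigma_n$ and $\delta_n$ from Lemma S.5. Since $a_n\ge n^{-1/2}$, we have $B_n=o(n^{1/4})$, and each block has at most $2n/B_n$ units. The bound on the number of regressions follows from Lemma S.5.

**Proof of (i).** By Lemma S.5 (a),

$$
\mathbb E\|W-r_1\|_{\mathcal F}\le B_n^{3/2}a_n\sqrt n=o(\sqrt n).
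$$

Step 3 of the design changes at most $\|W-r_1\|_{\mathcal F}$ entries. Therefore

$$
\mathbb E\sum_i|Z_i-W_i|=o(\sqrt n),\qquad\mathbb ED^*\to0.\tag{B.6}
$$

Part (i) follows from (A.1).

**Proof of (ii).** Choose $f\in\bar{\mathcal F}$ with $\operatorname{var}_n(w-f)\le V_n+1/n$. Let $y$ be $w-f$ minus its mean, so that $|y_i|\le2b+2$. Since $D$ vanishes on constants, (A.1) and (B.6) give

$$
(nr_1r_0)^{1/2}(\hat\tau-\bar\tau)=D(y)+D(f)=(nr_1r_0)^{-1/2}\langle y,W-r_1\rangle+o_{\mathbb P}(1).
$$

The leading term is a sum of $B_n$ independent centered variables. By Lemma S.5 (b), its variance $\nu_n$ is at most $V_n+1/n+O(\eta_n)$. By Lemma S.5 (c), the fourth moments of the summands add up to $O(C_{\eta_n}/B_n)=o(1)$. Along a subsequence on which $\nu_n$ converges, apply Lyapunov's theorem, or Chebyshev's inequality if the limit is zero.

**Proof of (iii).** If $\bar{\mathcal F}$ $t$-shatters $k$ of the $n$ units, Lemma S.1 gives $kt/2\le k\varepsilon_k\le a_n\sqrt n$. By Lemma S.2 (i), for each fixed $\rho$ there is a $\rho$-net of $\bar{\mathcal F}$ in $\|\cdot\|_n$ of log-cardinality $O(a_n\sqrt n)$.

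Apply Lemma S.5 (d) in each block, and then use (B.6). The maximum in Lemma S.3 has expectation

$$
O\big(B_na_n^{1/2}n^{-1/4}\big)+o(n^{-1/2})=o(1).
$$

So $nr_1r_0\inf\widehat{\rm se}^2=v_n+o_{\mathbb P}(1)$. Since $v_n\ge v$, parts (i) and (ii) give

$$
\sup_{f_1,f_0}\frac{|\hat\tau(f_1,f_0)-\bar\tau|}{\widehat{\rm se}(f_1,f_0)}\le\frac{(nr_1r_0)^{1/2}|\hat\tau-\bar\tau|}{\sqrt{v_n}}+o_{\mathbb P}(1).
$$

Part (iii) follows from $\nu_n\le v_n+o(1)$.

When $\bar\tau=0$, the event $p^{\rm h}\le\alpha$ excludes the event in (iii) at every level $\alpha'>\alpha$. Let $\alpha'\downarrow\alpha$. The sequence of populations was arbitrary, so the design resolves $p$-hacking. ∎

## C Proofs of the lower bound and the characterization

**Lemma S.6.** *Take any sequence of covariates and any design. Suppose that $\mathbb P(v_n\ge1/4)\to1$ when the $Y_i(1)=Y_i(0)$ are independent uniform signs. This holds if at least half of the units share one covariate value. Then, for each $\Delta\ge0$, there are fixed outcomes $Y_i(1)=Y_i(0)\in\{\pm1\}$ with $v_n\ge1/4$ and*

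$$
\mathbb P(p^{\rm h}\le\alpha)\ge\alpha+\{\kappa(\Delta)-\alpha\}\,\mathbb P(D^*>\Delta)-o(1).
$$

*Proof.* Every $f$ is constant on units that share a covariate value. If these units form at least half of the population, then $v_n\ge1/2-o_{\mathbb P}(1)$.

Draw the signs independently of $Z$, and condition on $Z$. All approximations below are uniform in $Z$. The variable $D(Y)$ is a sum of independent signs with weights $O(n^{-1/2})$ and has variance $1$. So it is asymptotically standard Gaussian, and the unadjusted test rejects with probability $\alpha+o(1)$.

If $D^*>\Delta$, choose $f\in\mathcal F$, depending on $Z$ but not on $Y$, with $D(f)>\Delta$. Let $t=\min(1,\Delta/\zeta)$. The covariance of $Y$ and $f$ within each group is $o_{\mathbb P}(1)$. So, for both signs,

$$
nr_1r_0\,\widehat{\rm se}^2(\pm tf,\pm tf)\le1+t^2+o_{\mathbb P}(1).
$$

By (A.1), one of the two signs gives $(nr_1r_0)^{1/2}|\hat\tau(\pm tf,\pm tf)|\ge|D(Y)|+t\Delta$. Since $\zeta t\le\Delta$,

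$$
\zeta(1+t^2)^{1/2}-t\Delta\le\zeta+\zeta t^2/2-t\Delta\le\zeta-t\Delta/2 .
$$

The conditional rejection probability is therefore at least $\kappa(\Delta)-o(1)$.

This proves the bound on average over the signs. Discarding the signs with $v_n<1/4$ costs $o(1)$, so the bound holds for one of the remaining sign vectors. ∎

### C.1 Proof of Theorem 3

Pass to a subsequence on which $\Delta_n\to\Delta_\infty\in[0,\infty]$. If $\Delta_\infty=0$, apply Lemma S.6 with all covariates equal.

Otherwise, fix $\Delta\in(0,\Delta_\infty)$. For large $n$ there are $k\le n/2$ and $\varepsilon<\varepsilon_{k+1}$ with $(r_1r_0/n)^{1/2}k\varepsilon>\Delta$. Take $k+1$ points on which $\bar{\mathcal F}$ realizes $[-\varepsilon,\varepsilon]^{k+1}$. Put one unit at each of the first $k$ points and all other units at the last.

For every assignment, some $f\in\bar{\mathcal F}$ equals $\varepsilon\operatorname{sign}(Z_i-r_1)$ on the first $k$ units and vanishes on the others. Since $|Z_i-r_1|\ge r_1r_0$, we get $D^*>\Delta$ for every assignment. Lemma S.6 gives ${\rm Err}_n\ge\kappa(\Delta)-o(1)$. Let $\Delta\uparrow\Delta_\infty$. ∎

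### C.2 Proof of Theorem 1

**(i) implies (ii).** Theorem 3 forces $\Delta_n\to0$. Taking $n=2k$ gives $\sqrt k\,\varepsilon_{k+1}\to0$.

**(ii) implies (i).** With $e_k=\varepsilon_k+k^{-2}$, we have $a_n\to0$. Apply Theorem 2.

**(ii) implies (iii).** By Lemma S.1, ${\rm fat}(\bar{\mathcal F},t)$ is finite and $o(t^{-2})$. It vanishes for $t>2$. We enlarge the class to meet the assumption of Lemma S.2 (ii). Let

$$
M(t)=\Big\lfloor t^{-1}\sup_{t'\ge t}t'\,{\rm fat}(\bar{\mathcal F},t')\Big\rfloor .
$$

Then $M$ is nonincreasing, ${\rm fat}(\bar{\mathcal F},t)\le M(t)=o(t^{-2})$, and $4M(4t)\le M(t)$.

Let $\mathcal G$ consist of all functions on the disjoint union of $\mathcal X$ and $\{1,2,\ldots\}$ whose restriction to $\mathcal X$ lies in $\bar{\mathcal F}$ and whose value at each $j$ lies in $\{0\}\cup\{t>0:M(t)\ge j\}$. Then ${\rm fat}(\mathcal G,t)={\rm fat}(\bar{\mathcal F},t)+M(t)$. Hence

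$$
{\rm fat}(\mathcal G,4t)\le2M(4t)\le{\rm fat}(\mathcal G,t)/2 .
$$

Lemma S.2 (ii) gives $H(t)\le2CM(ct)=o(t^{-2})$.

**(iii) implies (iv).** Use least squares over a maximal $t$-separated subset of $\bar{\mathcal F}$ in $\|\cdot\|_n$. The standard oracle inequality for a finite class gives

$$
R_n\le C\big[t^2+\{1+H(t)\}/n\big].
$$

Taking $t=\theta n^{-1/4}$ gives $\limsup_n\sqrt nR_n\le C\theta^2$ for every $\theta>0$.

**(iv) implies (ii).** Let $0<\varepsilon<\min(\varepsilon_k,k^{-1/2})$. Observe $k$ times each of $k$ points on which $\bar{\mathcal F}$ realizes $[-\varepsilon,\varepsilon]^k$. Give the values of $f$ at these points independent uniform priors on $\{\pm\varepsilon\}$. Any estimator gets each sign wrong with probability at least $\Phi(-\sqrt k\varepsilon)\ge\Phi(-1)$. Hence $R_{k^2}\ge\Phi(-1)\min(\varepsilon_k^2,1/k)$. By (iv), the left side is $o(1/k)$. ∎

### C.3 Proof of Corollary 1

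**The "if" part.** Let $\mathcal F$ be the affine functions of at most $S$ dummies whose coefficients, including the intercept, are bounded by $1/(S+1)$. The symmetric convex hull of a VC class has uniform entropy $O(t^{-\gamma})$ for some $\gamma<2$ (van der Vaart and Wellner, 1996, Section 2.6). By Theorem 1, Theorem 2 applies to $\mathcal F$.

Fix a regression. Let $\xi_i$ collect the intercept and the dummies of unit $i$, and let $Q_z=\sum_{Z_i=z}\xi_i\xi_i^\top$. By the Cauchy–Binet formula, the least squares coefficient in group $z$ is a convex combination of the solutions of nonsingular square subsystems. These subsystems have $0$–$1$ matrices. So Cramer's rule bounds every coefficient by $(S+1)!\,b$. After dividing the outcomes by a constant, which changes no $p$-value, every fit $\hat f_z$ lies in $\mathcal F$. Lin's estimator is $\hat\tau(\hat f_1,\hat f_0)$.

The squared Eicker–Huber–White standard error is $\sum_i\phi_i^2\hat\epsilon_i^2$. Here the residuals $\hat\epsilon_i$ are bounded, and $\phi_i=\bar\xi^\top Q_z^{-1}\xi_i$ in group $z$. With $\bar\xi$ the overall mean and $\bar\xi_z$ the group mean,

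$$
\sum_{Z_i=z}(\phi_i-1/n_z)^2=(\bar\xi-\bar\xi_z)^\top Q_z^{-1}(\bar\xi-\bar\xi_z).
$$

The matrix $Q_z$ dominates the Gram matrix of a nonsingular $0$–$1$ matrix of order at most $S+1$. Its inverse is thus bounded in terms of $S$. By (B.6), the display is $o_{\mathbb P}(1/n)$ uniformly over regressions. So this standard error differs from $\widehat{\rm se}(\hat f_1,\hat f_0)$ by $o_{\mathbb P}(n^{-1/2})$ uniformly, and the proof of Theorem 2 (iii) applies.

**The "only if" part.** Take the covariates from a set shattered by $\mathcal C$. Let $\lfloor\min(n_1,n_0)/2\rfloor$ units share one value, and give every other unit its own value. Let $Y_i(1)=Y_i(0)$ be independent uniform signs.

Uniformly in $Z$, the following two statements hold with probability tending to one. Condition 1 holds with the stated constants. Each group $z$ has at least $n_z/5$ units with their own covariate value and $Y_i=1$.

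Choose $C\in\mathcal C$ containing exactly $\lfloor n_1/10\rfloor$ such treated units, $\lfloor n_0/5\rfloor$ such control units, and no other units. The difference in means is $0$ inside $C$ and tends to $-1/9+1/4=5/36$ outside $C$. Lin's estimator is the post-stratified average of these differences, so it is at least $1/9-o_{\mathbb P}(1)$. All four cells have size of order $n$, so its standard error is $O(n^{-1/2})$. The test thus rejects with probability tending to one. Fix the signs as in Lemma S.6. ∎

## D Proofs of the results for rerandomization

### D.1 Proof of Theorem 4

For $m$ units and $y\in\mathbb R^m$, let

$$
\Gamma(y)=m^{-1/2}\sum_i(G_i-\bar G)y_i,\qquad\Gamma_\rho=\sup_{f\in\bar{\mathcal F}:\,\|f\|_m\le\rho}|\Gamma(f)| .
$$

Thus $\Gamma_1$ is the supremum over all of $\bar{\mathcal F}$. Jensen's inequality gives $\mathbb E\Gamma_\rho\le\omega(\rho)$.

**The "if" part.** Fix $\Delta\in(0,\zeta\sqrt v/4)$. Accept a CRE draw with probability $\varphi(D^*)$, where $\varphi(x)=\max(0,1-x/\Delta)$. Take any sequence of covariates, and use $\Gamma$ with $m=n$.

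**Step 1: Gaussian approximation.** Convexity gives $\omega(1)\le\omega(\rho)/\rho<\infty$ for small $\rho$. By Sudakov's inequality, $\bar{\mathcal F}$ has $\rho$-nets in $\|\cdot\|_n$ whose size is at most a number $N(\rho)$ independent of $n$ and the covariates.

Let $W_i$ be independent Bernoulli$(r_1)$ variables, and obtain $Z$ from $W$ by Step 3 of the noise-fitting design. Then $Z$ follows the CRE. By exchangeability,

$$
\mathbb E(W_i-r_1\mid Z)=c_n(Z_i-r_1),\qquad c_n=\operatorname{corr}(W_i,Z_i)\to1 .
$$

Jensen's inequality, symmetrization, and the comparison of Rademacher with Gaussian averages give, under the CRE and for large $n$,

$$
\mathbb E\sup\{|D(f)|:f\in\bar{\mathcal F},\ \|f\|_n\le\rho\}\le C\omega(\rho).
$$

Half the difference of two members of $\bar{\mathcal F}$ lies in $\bar{\mathcal F}$. So replacing $D^*$ or $\Gamma_1$ by the maximum over a $\rho$-net costs $O(\omega(\rho))$ in mean.

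Let $y$ have uniformly bounded entries, and let $t_n$ be bounded away from $0$ and $\infty$. Apply the finite-population central limit theorem (Li and Ding, 2017) to $y$ and the net, along subsequences. Then let $\rho\to0$. Under the CRE,

$$
\mathbb E\varphi(D^*)-\mathbb E\varphi(\Gamma_1)\to0,
$$

$$
\mathbb E\{\varphi(D^*)I(|D(y)|>t_n)\}-\mathbb E\{\varphi(\Gamma_1)I(|\Gamma(y)|>t_n)\}\to0.\tag{D.1}
$$

**Step 2: the acceptance probability.** The Khatri–Šidák inequality says that a symmetric convex set and a symmetric slab are nonnegatively correlated under a centered Gaussian law. Choose $\rho_0$ with $\omega(\rho_0)\le\Delta/16$, so that $\mathbb P(\Gamma_{\rho_0}\le\Delta/8)\ge1/2$. If also $|\Gamma(f)|\le\Delta/4$ on a $\rho_0$-net, then $\Gamma_1\le\Delta/2$. Hence

$$
\mathbb E\varphi(\Gamma_1)\ge\tfrac14\{2\Phi(\Delta/4)-1\}^{N(\rho_0)} .
$$

By Step 1, the acceptance probability is eventually bounded away from zero, uniformly over covariates.

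**Step 3: the error rate.** Assume Condition 1 and $\bar\tau=0$. Choose $f\in\bar{\mathcal F}$ such that $y=w-f$ has $\operatorname{var}_n(y)\le v_n+1/n$. Put $t_n=\zeta\sqrt{v_n}-3\Delta$.

An accepted assignment has $D^*\le\Delta$. By (A.1), every adjustment then satisfies

$$
(nr_1r_0)^{1/2}|\hat\tau(f_1,f_0)|\le|D(y)|+2\Delta .
$$

The assumption of Lemma S.3 holds under the CRE by Chebyshev's inequality, and hence under rerandomization by Step 2. So, outside an event of probability $o(1)$, the event $p^{\rm h}\le\alpha$ implies $|D(y)|>t_n$.

The level sets of $\varphi(\Gamma_1)$ are symmetric and convex. By (D.1) and the Khatri–Šidák inequality,

$$
\mathbb P(p^{\rm h}\le\alpha)\le\mathbb P\{|\Gamma(y)|>t_n\}+o(1)\le\mathbb P(|G|>\zeta-3\Delta/\sqrt v)+o(1).
$$

For small $\Delta$, the limit is at most $\alpha+\gamma$.

**The "only if" part.** Fix $\alpha$ and $\Delta>0$. Take the design and the number $p$ corresponding to $b=1$, $v=1/4$ and $\gamma=\{\kappa(\Delta)-\alpha\}/2$.

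Fix any $x_1,\ldots,x_m$. Form $m$ cells of $j$ units, one at each of these points, and one more cell of $mj$ units at any single point. Let $j\to\infty$. Lemma S.6 gives $\limsup\mathbb P(D^*>\Delta)\le1/2$ under the design. So $\liminf\mathbb P(D^*\le\Delta)\ge p/2$ under the CRE.

By the central limit theorem for the treated counts in the cells, $D(\cdot)$ converges weakly under the CRE to $\Gamma(\cdot)/\sqrt2$ plus an independent centered Gaussian process. Here $\Gamma$ is built on $x_1,\ldots,x_m$. The portmanteau theorem and Anderson's inequality give $\mathbb P(\Gamma_1\le\sqrt2\Delta)\ge p/2$.

The variable $\Gamma_\rho\le\Gamma_1$ is a $\rho$-Lipschitz function of $(G_i)$. Gaussian concentration therefore gives

$$
\mathbb E\Gamma_\rho\le\sqrt2\Delta+\rho\{2\log(2/p)\}^{1/2}.
$$

Restoring $\bar G$ adds at most $\rho$. Since $p$ does not depend on $x_1,\ldots,x_m$, we get $\limsup_{\rho\to0}\omega(\rho)\le\sqrt2\Delta$. Let $\Delta\to0$. ∎

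### D.2 Proof of Theorem 5

Let $l=l_n=\lceil L_n+\sqrt n\rceil$. Let $J=J_n$ be the largest nonnegative integer with $J2^Jl\le n$, so that $J_n\to\infty$. Put $\theta_k=\sup_{n\ge k}\max(J_n,1)^{-1/4}$, which decreases to $0$. On $\mathcal X=\{1,2,\ldots\}$, let

$$
\mathcal F=\{f:|f(k)|\le\theta_kk^{-1/2}\text{ for all }k\}.
$$

Then $\varepsilon_k=\theta_kk^{-1/2}=o(k^{-1/2})$, so Theorem 2 gives the first property.

For the second property, take $n$ large. For $j=1,\ldots,J$, place $\lfloor n/(J2^jl)\rfloor\ge1$ units at each integer in $(2^{j-1}l,2^jl]$. Each $j$ uses at most $n/(2J)$ units. Place the remaining units, at least half of the total, at the point $1$. Define

$$
U(Z)=J^{-1/4}\sum_{l<k\le2^Jl}k^{-1/2}\Big|\sum_{i:\,x_i=k}(Z_i-r_1)\Big| .
$$

Since $\theta_k\ge J^{-1/4}$ for $k\le n$, we have $U\le(nr_1r_0)^{1/2}D^*$.

Suppose first that the $Z_i$ are independent Bernoulli$(r_1)$. A centered binomial with $m$ trials has mean absolute value at least $c\sqrt m$. So

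$$
\mathbb EU\ge cJ^{-1/4}\sum_{j=1}^J(2^jl)^{1/2}\{n/(J2^jl)\}^{1/2}=cJ^{1/4}\sqrt n .
$$

Changing $Z_i$ changes $U$ by at most $J^{-1/4}x_i^{-1/2}$ when $x_i>l$, and not at all otherwise. The squares of these bounds sum to at most $nJ^{-3/2}/l$. The bounded differences inequality gives

$$
\mathbb P(U\le cJ^{1/4}\sqrt n/2)\le\exp(-c'J^2l).
$$

The CRE is this Bernoulli law conditioned on $\sum_iZ_i=n_1$. That event has probability at least $1/(n+1)$, because $n_1$ is the mode. Under a design with acceptance probability at least $e^{-L_n}$, the last probability is thus at most

$$
(n+1)\exp(L_n-c'J^2l)\to0 .
$$

So $D^*\to\infty$ in probability. Lemma S.6 with $\Delta=2\zeta$ gives ${\rm Err}_n(\alpha,1,1/4)\to1$. ∎
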